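\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{microtype}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{hyperref}

\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\off}{off}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\numberwithin{equation}{section}

\begin{document}

\title[The support size of efficient Bradley--Terry designs]
{The support size of efficient designs for the Bradley--Terry model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how many distinct pairs a design for the Bradley--Terry model with $m$ alternatives must use in order to be close to locally $D$-optimal. Designs have real weights and may depend on the parameter. At every parameter some path has $D$-efficiency at least $\frac12m^{1/(m-1)}$, and this is the best possible guarantee for saturated designs. The least support size with which efficiency $e^{-\eps}$ can be reached at every parameter is asymptotic to $m/(4\eps)$ as $\eps\to0$ and $\eps m\to\infty$. This is half of what the sampling bound for general regression models requires. For fixed $\eps\le1/6$ and $m\to\infty$, our lower and upper bounds differ by only $(2+o(1))m$ pairs.

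\vspace{5pt}
\noindent{\it Key words and phrases:} paired comparisons, optimal design, $D$-efficiency, spanning trees
\end{abstract}

\maketitle

\section{Introduction}

Suppose that the strengths of $m$ alternatives are to be estimated by presenting them two at a time and recording which one is preferred. The standard model for such data goes back to Zermelo \cite{Zer29} and to Bradley and Terry \cite{BT52}. Repeating a comparison is often cheaper than preparing a new pair. One then wants a design that is informative but uses few of the $\binom m2$ pairs.

Gra{\ss}hoff and Schwabe \cite{GS08} found the locally $D$-optimal designs for three alternatives. Kahle, R\"ottger and Schwabe \cite{KRS21} studied saturated designs, which use the minimal number $n=m-1$ of pairs, for all $m$. They proved that an optimal saturated design is a path, and they described the parameters at which a given path is optimal. In \cite{RKS22} they reformulated the design problem with graph Laplacians and obtained rational formulas for optimal designs with chordal support. These results concern exact optimality. They do not say how much a path loses outside its region of optimality, or how fast the loss decreases when more pairs are allowed.

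The best answers that we know of come from general regression models with $n$ parameters. Drawing $N\ge n$ points independently from an optimal design shows that some design with at most $N$ support points has $D$-efficiency at least
\begin{equation}\label{eq:generic}
\left(\frac{N!}{(N-n)!\,N^n}\right)^{1/n}.
\end{equation}
See Nikolov \cite{Nik15} for $N=n$, Singh and Xie \cite{SX20} for general $N$, and \cite{MSTX19} for exchange algorithms. These works treat the more restrictive case of weights that are multiples of $1/N$. For saturated designs \eqref{eq:generic} tends to $1/e$. For large $n$ and small $\eps$ it reaches $e^{-\eps}$ at about $n/(2\eps)$ points. Random sampling is also used to approximate determinants of graph Laplacians in \cite{DPPR17}.

In this paper we find the sharp constants for paired comparisons. For saturated designs the best guarantee is exactly $\frac12m^{1/n}$ (Theorem~\ref{t:saturated}). Our main result, Theorem~\ref{t:main}, concerns the least support size $N^*(m,\eps)$ with which efficiency $e^{-\eps}$ can be reached at every parameter. For $m\ge3$ and $0<\eps\le1/6$ it gives
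\[
\frac{n}{4\bigl(\eps+\frac{\log m}{n}\bigr)}+\frac n2\;\le\;N^*(m,\eps)\;\le\;\left\lceil\frac{n}{4\eps}+\frac{5n}{2}\right\rceil ,
\]
and it shows that $N^*(m,\eps)\sim m/(4\eps)$ whenever $\eps\to0$ and $\eps m\to\infty$. The lower bound comes from alternatives of equal strength. The main work is to show that, to first order, no other parameter is worse, however unevenly the strengths are spread.

For equal strengths and equal weights, the problem is that of maximizing the number of spanning trees, which is familiar from block designs \cite{BC11}. McKay \cite{McK83} determined the largest exponential growth rate of this number among regular graphs of a given degree, and Csikv\'ari and Szegedy \cite{CS18} gave another proof of his upper bound. A design need not be regular or equally weighted, so we prove the version of this bound that we need.

Section~\ref{s:setup} fixes the notation and Section~\ref{s:saturated} treats saturated designs. Section~\ref{s:lower} contains the lower bounds and Section~\ref{s:upper} the matching designs. In Section~\ref{s:limits} we compute the limiting efficiency exactly when the average degree is a fixed integer $d\ge3$ and the parameters lie in an interval of length $o(m)$. Section~\ref{s:discussion} gives numerical consequences and an open problem.

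\section{General Setup}\label{s:setup}

Throughout, $m\ge3$ and $n=m-1$. Alternative $i$ has a parameter $\beta_i\in\RR$, with $\beta_m=0$, and is preferred to $j$ with probability $e^{\beta_i}/(e^{\beta_i}+e^{\beta_j})$. The design region is $\cX=\{(i,j):1\le i<j\le m\}$. We view its elements as the edges of the complete graph on the alternatives. For $x=(i,j)$, let $\hat f(x)\in\RR^m$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Deleting the last coordinate gives the \emph{regression vector} $f(x)\in\RR^n$. The \emph{intensity} of the pair is
\[
\lambda_{ij}=\frac{1}{4\cosh^2\bigl((\beta_i-\beta_j)/2\bigr)}.
\]

For $c\in\RR^{\cX}$ we write $c_{ji}=c_{ij}$ and put
\[
L(c)=\sum_{x\in\cX}c_xf(x)f(x)^T,\qquad \hat L(c)=\sum_{x\in\cX}c_x\hat f(x)\hat f(x)^T .
\]
Vectors in $\RR^{\cX}$ are multiplied entrywise. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, $\preceq$ is the Loewner order, and $e_1,\dots,e_n$ are the unit vectors of $\RR^n$.

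A \emph{design} $\xi$ is given by weights $w\in\RR^{\cX}_{\ge0}$ with sum one. Its \emph{support} is the set of pairs of positive weight, and its \emph{information matrix} is $M(\xi,\beta)=L(\lambda w)$. It is \emph{saturated} if its support has $n$ elements. A design $\xi^*$ is \emph{locally $D$-optimal} at $\beta$ if it maximizes $\det M(\xi,\beta)$.

\begin{defn}
The \emph{efficiency} of $\xi$ at $\beta$ is
\[
\eff(\xi,\beta)=\left(\frac{\det M(\xi,\beta)}{\det M(\xi^*,\beta)}\right)^{1/n}.
\]
Let $E(N,\beta)$ be the largest efficiency at $\beta$ of a design with at most $N$ support points. For $\eps>0$, let $N^*(m,\eps)$ be the least integer $N$ such that $E(N,\beta)\ge e^{-\eps}$ for all $\beta$.
\end{defn}

A design of efficiency $1/2$ needs twice as many observations as an optimal one to produce the same determinant. Note that $N$ counts distinct pairs and not observations.

By the matrix tree theorem, every principal $n\times n$ minor of $\hat L(c)$ equals
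\[
\det L(c)=\sum_{T}\prod_{x\in T}c_x ,
\]
where $T$ runs over the spanning trees of the complete graph. In particular $E(N,\beta)=0$ for $N<n$. It also follows that the eigenvalues of $\hat L(c)$ on $\mathbf 1^\perp$ have product $m\det L(c)$.

If $c\ge0$ has sum $n$, then these eigenvalues are non-negative with sum $2n$. Hence
\begin{equation}\label{eq:amgm}
\det L(c)\le 2^n/m ,
\end{equation}
with equality for constant $c$. At $\beta=0$ all intensities are equal, so the uniform design is optimal and
\begin{equation}\label{eq:effzero}
\eff(\xi,0)^n=m\,2^{-n}\det L(nw).
\end{equation}

\section{Efficiency of saturated designs}\label{s:saturated}

Order the alternatives by their parameters, breaking ties arbitrarily. The \emph{ranking path} is the design with weight $1/n$ on each pair of consecutive alternatives.

\begin{thm}\label{t:saturated}
At every $\beta$ the ranking path has efficiency at least $\frac12m^{1/n}$. At $\beta=0$ no saturated design has larger efficiency. Thus
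\[
\min_\beta E(n,\beta)=\tfrac12\,m^{1/n}.
\]
\end{thm}

\begin{proof}
Choose pairs $x_1,\dots,x_n$ by Kruskal's rule: $x_k$ has the largest intensity among the pairs that join two components of the spanning forest $F_k$ with edges $x_1,\dots,x_{k-1}$. If $(i,j)$ joins two components, then so does some consecutive pair between $i$ and $j$ in the ranking, and that pair has intensity at least $\lambda_{ij}$. We may therefore assume that the $x_k$ are the edges of the ranking path. Put $r_k=1/\lambda_{x_k}$ and $r_0=0$. Then $r_0<r_1\le\dots\le r_n$, and the information matrix of the ranking path has determinant $n^{-n}/(r_1\cdots r_n)$.

Let $\Pi_k$ be the orthogonal projection of $\RR^m$ onto the vectors that are constant on the components of $F_k$, and put
\[
S=\sum_{k=1}^n(r_k-r_{k-1})\Pi_k .
\]
The ranges of the $\Pi_k$ are nested, contain $\mathbf 1$, and have dimensions $m,m-1,\dots,2$. So the eigenvalues of $S$ on $\mathbf 1^\perp$ are $r_1,\dots,r_n$.

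Given $x\in\cX$, let $k$ be the last index for which $x$ joins two components of $F_k$. Then $r_k\le1/\lambda_x$, and $\Pi_l\hat f(x)=0$ for $l>k$. Hence $\hat f(x)^TS\hat f(x)\le2r_k\le2/\lambda_x$. Every design therefore satisfies $\tr(S\hat L(\lambda w))\le2$. The inequality of arithmetic and geometric means, applied to the eigenvalues of $S^{1/2}\hat L(\lambda w)S^{1/2}$ on $\mathbf 1^\perp$, gives
\[
r_1\cdots r_n\cdot m\det M(\xi,\beta)\le(2/n)^n .
\]
Taking $\xi=\xi^*$ proves the first claim.

For a saturated design, $\det L(nw)$ is either zero or a product of $n$ positive numbers with sum $n$. It is thus at most one, and the second claim follows from \eqref{eq:effzero}.
\end{proof}

\section{Lower bounds for the support size}\label{s:lower}

We bound $E(N,0)$ in two ways. The first bound is useful whenever $N=o(m^2)$. The second is more precise when $N$ is proportional to $m$.

\subsection{A spectral bound}

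\begin{prop}\label{p:spectral}
For $N\ge n$ we have $E(N,0)\le\exp\bigl(\frac2n-\frac{n}{4N}\bigr)$.
\end{prop}

\begin{proof}
Take a design with at most $N$ support points and non-singular information matrix. Put $c=mw/2$. The degrees $d_i=\sum_{j\ne i}c_{ij}$ are positive and have sum $m$. Let
\[
\delta=\sum_{i=1}^m\bigl(1-\sqrt{d_i}\bigr)^2=2\sum_{i=1}^m\bigl(1-\sqrt{d_i}\bigr).
\]
Since $\log d_i\le2(\sqrt{d_i}-1)$, we have $\sum_i\log d_i\le-\delta$.

Let $A$ be the $m\times m$ matrix with zero diagonal and $A_{ij}=c_{ij}/\sqrt{d_id_j}$. The matrix $I-A$ arises from $\hat L(c)$ by dividing the $i$-th row and column by $\sqrt{d_i}$. So the eigenvalues of $A$ are $1$ and $a_1,\dots,a_n<1$. Summing the principal $n\times n$ minors of $I-A$ gives
\[
m\det L(c)=\prod_{i=1}^md_i\prod_{k=1}^n(1-a_k).
\]
For $a<1$ we have $\log(1-a)\le-a-a^2/2-a^3/3$, because the right side exceeds the left by $\int_0^at^3/(1-t)\,dt\ge0$. As $\tr A=0$ and $\tr A^3\ge0$, we obtain
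\begin{equation}\label{eq:spectral}
\log\bigl(m\det L(c)\bigr)\le-\delta+\frac{11}{6}-\sum_{i<j}A_{ij}^2 .
\end{equation}

Put $s=\sum_{i<j}A_{ij}$. Using $(u-v)^2\le2(u-1)^2+2(v-1)^2$, we find
\[
2s=m-\sum_{i<j}c_{ij}\bigl(d_i^{-1/2}-d_j^{-1/2}\bigr)^2\ge m-2\delta .
\]
At most $N$ terms of $s$ are non-zero, and $N\ge n$. Therefore
\[
\sum_{i<j}A_{ij}^2\ge\frac{s^2}{N}\ge\frac{ns-n^2/4}{N}\ge\frac{n^2/4-n\delta}{N}\ge\frac{n^2}{4N}-\delta .
\]
By \eqref{eq:effzero}, $\eff(\xi,0)^n=(n/m)^n\,m\det L(c)$. By \eqref{eq:spectral} this is at most $\exp(2-n^2/(4N))$.
\end{proof}

\subsection{A bound from non-backtracking walks}

With the convention $0\log0=0$, define for $0\le q\le1$ and real $d\ge2$
\[
\chi(q)=(2-q)\log(1-q/2)-(1-q)\log(1-q),\qquad \kappa(d)=\exp\bigl(\tfrac d2\,\chi(\tfrac2d)\bigr).
\]
Thus $\kappa(2)=1/2$, and for $d>2$
\[
\kappa(d)=\frac{(d-1)^{d-1}}{d\,(d^2-2d)^{d/2-1}}.
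\]
We have $\chi(0)=0$ and $\chi'(q)=\log\frac{1-q}{1-q/2}$, so $\chi$ is non-positive and concave. Integrating the power series of $\chi'$ and using $2^k-1\ge k(k+1)/2$ gives
\begin{equation}\label{eq:kappa}
-\log\kappa(d)=\sum_{k\ge1}\frac{2^k-1}{k(k+1)}\,d^{-k}\ge\frac{1}{2(d-1)} .
\end{equation}

The number $d\kappa(d)$ is McKay's growth rate for $d$-regular graphs. To handle arbitrary weights we use the fixed point equations of Gaussian belief propagation and a weighted form of the Ihara--Bass identity \cite{Bas92}. The link between the two is known from \cite{JCC09,WF09}. We include the computation.

\begin{lemma}\label{l:bethe}
If all entries of $c\in\RR^{\cX}$ are positive, then there are numbers $q_x\in(0,1)$ with sum $n$ such that
\[
\log\det L(c)\le\sum_{x\in\cX}\Bigl(q_x\log\frac{2c_x}{q_x}+\chi(q_x)\Bigr).
\]
\end{lemma}

\begin{proof}
Put $t_{mj}=0$ for $j<m$. By Brouwer's theorem the system
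\[
t_{ij}=\frac{c_{ij}}{c_{ij}+\sum_{k\ne i,j}c_{ik}(1-t_{ki})},\qquad i<m,\quad j\le m,\quad j\ne i,
\]
has a solution with entries in $[0,1]$. These entries are positive. For $j<m$ the term $k=m$ shows that $t_{ij}<1$. Since $m\ge3$, it follows that $t_{im}<1$ as well.

Put $u_{ij}=1-t_{ij}t_{ji}$ and, for $i<m$, put $s_i=\sum_{k\ne i}c_{ik}(1-t_{ki})$. The denominator in the system equals $s_i+c_{ij}t_{ji}$, so
\begin{equation}\label{eq:fixed}
s_it_{ij}=c_{ij}u_{ij}\qquad(i<m).
\end{equation}
For $i\ne j$ let $a_{ij}=t_{ij}(1-t_{ji})/u_{ij}$ and $q_{ij}=a_{ij}+a_{ji}$. Then $a_{mj}=0$, and \eqref{eq:fixed} gives $\sum_{j\ne i}a_{ij}=1$ for $i<m$. So the $q_x$ are positive and have sum $n$. From $1-a_{ij}=(1-t_{ij})/u_{ij}$ and $1-q_{ij}=(1-t_{ij})(1-t_{ji})/u_{ij}$ we get $q_{ij}<1$ and
\begin{equation}\label{eq:invert}
t_{ij}=\frac{a_{ij}}{1-a_{ji}},\qquad u_{ij}=\frac{1-q_{ij}}{(1-a_{ij})(1-a_{ji})}.
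\end{equation}

Call an ordered pair of distinct elements of $\{1,\dots,n\}$ an \emph{arc}. Define matrices $H$, $G$ and $J$, indexed by arcs and by $\{1,\dots,n\}$, whose only non-zero entries are
\[
H_{(i,j),j}=1,\qquad G_{i,(i,j)}=t_{ij},\qquad J_{(i,j),(j,i)}=t_{ji}.
\]
The matrix $B=HG-J$ has entry $t_{jk}$ in position $((i,j),(j,k))$ for $k\ne i$, and zeros elsewhere. By \eqref{eq:invert}, the positive vector $h$ with $h_{(i,j)}=1-a_{ji}$ satisfies
\[
(Bh)_{(i,j)}=\sum_{k\ne i,j,m}a_{jk}=1-a_{ji}-a_{jm}<h_{(i,j)} .
\]
So $B$ is non-negative with spectral radius less than one, and
\[
\det(I-B)=\exp\Bigl(-\sum_{k\ge1}\frac{\tr B^k}{k}\Bigr)\le1 .
\]

The matrix $I+J$ consists of $2\times2$ blocks with determinants $u_{ij}$. Row $(i,j)$ of $(I+J)^{-1}H$ is $(e_j-t_{ji}e_i)^T/u_{ij}$. By \eqref{eq:fixed}, row $i$ of $I-G(I+J)^{-1}H$ is therefore
\[
e_i^T-\frac1{s_i}\sum_{j\ne i,m}c_{ij}(e_j-t_{ji}e_i)^T ,
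\]
which is row $i$ of $L(c)$ divided by $s_i$. Now $\det(I-B)=\det(I+J)\det(I-G(I+J)^{-1}H)$ and $u_{im}=1$, so
\[
\log\det L(c)\le\sum_{i<m}\log s_i-\sum_{x\in\cX}\log u_x .
\]

Substitute $\log s_i=\sum_{j\ne i}a_{ij}\log(c_{ij}u_{ij}/t_{ij})$ and apply \eqref{eq:invert}. Writing $a=a_{ij}$, $a'=a_{ji}$ and $q=a+a'$, the contribution of the pair $(i,j)$ becomes
\[
q\log c_{ij}-(1-q)\log(1-q)+\varphi(a)+\varphi(a'),\qquad\varphi(a)=(1-a)\log(1-a)-a\log a .
\]
For fixed $q$, the derivative of $\varphi(a)+\varphi(q-a)$ is $\log\frac{a'(1-a')}{a(1-a)}$, which has the sign of $(a'-a)(1-q)$. The contribution is thus largest for $a=a'=q/2$, where it equals $q\log(2c_{ij}/q)+\chi(q)$.
\end{proof}

\begin{prop}\label{p:bethe}
Let $N\ge n$. If $c\in\RR^{\cX}_{\ge0}$ has sum $n$ and at most $N$ positive entries, then $\det L(c)\le(2\kappa(2N/n))^n$. Consequently,
\[
E(N,0)\le m^{1/n}\,\kappa(2N/n)\le\exp\Bigl(\frac{\log m}{n}-\frac{n}{4N-2n}\Bigr).
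\]
\end{prop}

\begin{proof}
For $N=n$ the bound $\det L(c)\le1$ was noted in the proof of Theorem~\ref{t:saturated}. Let $N>n$, and put $\theta=n/N$, $\sigma=\chi'(\theta)$ and $\nu=\chi(\theta)-\sigma\theta$. By concavity $\chi(q)\le\sigma q+\nu$ on $[0,1]$, and $q=0$ shows that $\nu\ge0$.

Replace the zero entries of $c$ by $\gamma>0$, call the result $c^\gamma$, and apply Lemma~\ref{l:bethe}. We use $q\log(y/q)\le y-q$ for $y,q>0$. For $x$ in the support of $c$ this gives
\[
q_x\log(c_x/q_x)+\chi(q_x)\le c_x+(\sigma-1)q_x+\nu .
\]
For the other $x$ we take $y=\gamma e^{-\sigma}$ and use $\chi\le0$ to get
\[
q_x\log(\gamma/q_x)+\chi(q_x)\le\gamma e^{-\sigma}+(\sigma-1)q_x .
\]
Summing over $\cX$ yields
\[
\log\det L(c^\gamma)\le n\log2+\sigma n+N\nu+\tbinom m2\gamma e^{-\sigma}.
\]
Since $\sigma n+N\nu=N\chi(\theta)=n\log\kappa(2N/n)$, the first claim follows as $\gamma\to0$. The second follows from \eqref{eq:effzero} and \eqref{eq:kappa}.
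\end{proof}

\section{Efficient designs with small support}\label{s:upper}

We now show that the constant $1/4$ in these bounds can be reached at every parameter. We start from an optimal design and remove pairs one at a time.

Here is the idea. Simply deleting a pair of weight $1/N$ from an optimal design lowers the logarithm of the determinant by about $n^2/(2N^2)$. In suitable coordinates, however, about half of the squared norm of the information matrix of a typical pair lies on the diagonal. Restoring the diagonal imposes only $n$ linear conditions on the other weights, and it halves the loss. This is related to the preservation of degrees in graph sparsification \cite{CGP+18}.

The intensities may differ by many orders of magnitude, and a few dominant pairs can spoil the choice of coordinates. We damp them with a regularized form of the reweighting lemma of Cohen, Lee, Musco, Musco, Peng and Sidford \cite{CLM+15}.

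\begin{lemma}\label{l:damp}
Let $c\in\RR^{\cX}_{\ge0}$ and $\alpha,\gamma>0$. There is a vector $b$ with $0\le b\le c$ such that the numbers
\[
p_x=b_x\,f(x)^T\bigl(L(b)+\gamma I\bigr)^{-1}f(x)
\]
satisfy $p_x\le\alpha$ for all $x$, and $p_x=\alpha$ whenever $b_x<c_x$.
\end{lemma}

\begin{proof}
The vectors $0\le b\le c$ with all $p_x\le\alpha$ form a compact set containing $0$. Take one with maximal sum. If $b_x<c_x$ and $p_x<\alpha$, then a small increase of $b_x$ keeps $p_x<\alpha$ and does not increase any other $p_{x'}$. This contradicts maximality.
\end{proof}

The next lemma is the key step. It provides a change of weights that removes a pair and moves the information matrix very little.

\begin{lemma}\label{l:direction}
Let $c\in\RR^{\cX}_{\ge0}$ have exactly $N\ge4n$ positive entries, and let $L(c)$ be non-singular. Then there is a vector $z\in[-1,1]^{\cX}$ that vanishes outside the support of $c$, has an entry equal to $-1$, and satisfies
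\[
\bigl\|L(c)^{-1/2}L(cz)L(c)^{-1/2}\bigr\|^2\le\frac{n^2}{2(N-2n)^2}.
\]
\end{lemma}

\begin{proof}
Put $\alpha=n/(N-2n)\le1/2$ and fix $\gamma>0$. Take $b$ and $p$ from Lemma~\ref{l:damp}, and let $K=L(b)+\gamma I$. Then $\sum_xp_x=\tr(K^{-1}L(b))\le n$. Let $k$ be the number of pairs with $b_x<c_x$, and put
\[
U=\{x:b_x=c_x>0\},\qquad P=\sum_{x\in U}p_x,\qquad\ell=|U|-n=N-k-n .
\]
We have $P+k\alpha\le n=\alpha(N-2n)$, that is,
\begin{equation}\label{eq:count}
P+\alpha n\le\alpha\ell .
\end{equation}
In particular $\ell\ge n$.

\smallskip\noindent\emph{Step 1: coordinates in which the pairs are almost sparse.}
Let $D$ be the diagonal part of $K$, and put
\[
R=D^{-1/2}KD^{-1/2},\qquad a_x=\sqrt{b_x}\,D^{-1/2}f(x),\qquad y_x=R^{-1/2}a_x .
\]
Each $a_x$ has at most two non-zero entries. Moreover $\|y_x\|^2=p_x$ and $\sum_xa_xa_x^T\preceq R$.

The matrix $R$ has unit diagonal. For $x=(i,j)$ with $j<m$, its $(i,j)$ entry is $-\rho_x$, where $\rho_x=b_x/\sqrt{D_{ii}D_{jj}}$. With $v=e_i-e_j$, the Cauchy--Schwarz inequality gives
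\[
4\rho_x\le b_x\bigl(D_{ii}^{-1/2}+D_{jj}^{-1/2}\bigr)^2=(a_x^Tv)^2\le(a_x^TR^{-1}a_x)(v^TRv)=p_x(2+2\rho_x).
\]
So $\rho_x\le p_x/(2-p_x)\le2p_x/3$, and hence $2\rho_x^2\le\alpha p_x$. Summing gives $\|I-R\|^2\le\alpha n$. Since $|1-\sqrt t|\le|1-t|$ for $t\ge0$, we conclude that
\begin{equation}\label{eq:close}
\sum_x\|y_x-a_x\|^2\le\tr\bigl((R^{-1/2}-I)^2R\bigr)=\|I-R^{1/2}\|^2\le\|I-R\|^2\le\alpha n .
\end{equation}

\smallskip\noindent\emph{Step 2: the part off the diagonal.}
Write $\off(Y)$ for the matrix $Y$ with its diagonal replaced by zeros. Let $x\in U$, and let $s$ be the sum of the squares of the entries of $y_x$ in the positions where $a_x$ is non-zero. Then $p_x-s\le\|y_x-a_x\|^2$. There are at most two such positions, so the fourth powers of the entries of $y_x$ have sum at least $s^2/2$. Therefore
\[
\|\off(y_xy_x^T)\|^2\le p_x^2-\frac{s^2}{2}\le\frac{p_x^2}{2}+p_x(p_x-s).
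\]
Together with \eqref{eq:close} this shows that
\[
T:=\sum_{x\in U}\frac{\|\off(y_xy_x^T)\|^2}{p_x}\le\frac P2+\alpha n .
\]
By \eqref{eq:count},
\begin{equation}\label{eq:PT}
PT\le\tfrac12(P+\alpha n)^2\le\tfrac12\alpha^2\ell^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: a direction that fixes the diagonal.}
Give $\RR^U$ the inner product $\sum_{x\in U}p_xz_xz'_x$, and let $Y(z)=\sum_{x\in U}z_xy_xy_x^T$. With respect to this inner product, the quadratic form $\|\off(Y(z))\|^2$ has trace $T$. Let $W$ be the subspace of those $z$ for which $Y(z)$ has zero diagonal. Its dimension $h$ is at least $\ell$, and on $W$ the form equals $\|Y(z)\|^2$. Choose an orthonormal basis $z^1,\dots,z^h$ of $W$ that diagonalizes the form, with eigenvalues $\mu_1,\dots,\mu_h\ge0$. Then $\sum_i\mu_i\le T$.

We claim that some $z\in W$ has an entry equal to $1$ and satisfies $\|Y(z)\|^2\le\alpha^2/2$. If some $\mu_i$ vanishes, a multiple of $z^i$ will do. Otherwise put $g_x=\sum_i(z^i_x)^2/\mu_i$. Then
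\[
\sum_{x\in U}p_xg_x=\sum_{i=1}^h\frac1{\mu_i}\ge\frac{\ell^2}{T}.
\]
By \eqref{eq:PT}, some $x\in U$ has $g_x\ge\ell^2/(PT)\ge2/\alpha^2$. The vector $z=g_x^{-1}\sum_i(z^i_x/\mu_i)z^i$ has $z_x=1$ and $\|Y(z)\|^2=1/g_x$, which proves the claim.

Divide $z$ by the negative of an entry of largest modulus, and extend it by zero to $\cX$. Now $z\in[-1,1]^{\cX}$ has an entry $-1$, and still $\|Y(z)\|^2\le\alpha^2/2$.

\smallskip\noindent\emph{Step 4: return to the original weights.}
Put $\Delta=L(cz)$. Since $b=c$ on $U$, we have $\|Y(z)\|^2=\tr(K^{-1}\Delta K^{-1}\Delta)$. The matrix $C=(L(c)+\gamma I)^{-1}$ satisfies $0\preceq C\preceq K^{-1}$, so
\[
\tr(C\Delta C\Delta)\le\tr(K^{-1}\Delta C\Delta)\le\tr(K^{-1}\Delta K^{-1}\Delta)\le\alpha^2/2 .
\]
The vectors in $[-1,1]^{\cX}$ that vanish outside the support of $c$ and have an entry $-1$ form a compact set. Any limit point of our vectors $z$ as $\gamma\to0$ has the required properties.
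\end{proof}

By \emph{backward elimination} we mean the following procedure. Start with a locally $D$-optimal design. As long as the current design has more than $N$ support points, replace it by a design of largest determinant among those supported on a proper subset of its support. Each step amounts to solving one convex optimization problem per support point.

\begin{thm}\label{t:upper}
For every $\beta$ and every integer $N\ge4n$, backward elimination ends with a design that has at most $N$ support points and efficiency at least
\[
\exp\Bigl(-\frac{n}{4N-10n}\Bigr).
\]
\end{thm}

\begin{proof}
Suppose that the current design has weights $w$, non-singular information matrix $M$, and $N'>N$ support points. It is optimal among the designs on its own support. So the partial derivatives $\lambda_xf(x)^TM^{-1}f(x)$ of $\log\det M$ are equal for all $x$ in the support. Their $w$-weighted mean is $\tr(M^{-1}M)=n$, so they all equal $n$.

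Apply Lemma~\ref{l:direction} to $c=\lambda w$ and put $Z=M^{-1/2}L(cz)M^{-1/2}$. With $Q=N'-2n\ge2n$ we have
\[
\tr Z=n\sum_xw_xz_x,\qquad\|Z\|\le\frac{n}{\sqrt2\,Q}<1 .
\]
The numbers $w_x(1+z_x)$ are non-negative and are supported on a proper subset of the support of $w$. Their sum is $\sigma=1+(\tr Z)/n$, which is positive because $I+Z$ is positive definite. Dividing by $\sigma$ gives a design with information matrix $M'=\sigma^{-1}M^{1/2}(I+Z)M^{1/2}$.

We have $n\log\sigma\le\tr Z$, and $t-\log(1+t)\le t^2/(2(1-|t|))$ for $|t|<1$. Applying the latter to the eigenvalues of $Z$ gives
\begin{align*}
\log\det M-\log\det M'&\le\tr Z-\log\det(I+Z)\le\frac{\|Z\|^2}{2(1-\|Z\|)}\\
&\le\frac{n^2}{4Q(Q-n/\sqrt2)}\le\frac{n^2}{4(Q-n/2)^2}=\frac{n^2}{4(N'-5n/2)^2},
\end{align*}
where the last inequality uses $Q\ge2n$. The design chosen by backward elimination loses no more than this, and in particular it is again non-singular. The support sizes decrease strictly, so the total loss in the logarithm of the determinant is at most
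\[
\sum_{N'>N}\frac{n^2}{4(N'-5n/2)^2}\le\frac{n^2}{4(N-5n/2)} .
\]
Dividing by $n$ gives the claim.
\end{proof}

\begin{thm}\label{t:main}
For $m\ge3$, $n=m-1$ and $0<\eps\le1/6$,
\[
\max\left\{\frac{n}{4\bigl(\eps+\frac2n\bigr)},\ \frac{n}{4\bigl(\eps+\frac{\log m}{n}\bigr)}+\frac n2\right\}\le N^*(m,\eps)\le\left\lceil\frac{n}{4\eps}+\frac{5n}{2}\right\rceil .
\]
In particular, $N^*(m,\eps)=(1+o(1))\,m/(4\eps)$ as $\eps\to0$ and $\eps m\to\infty$.
\end{thm}

\begin{proof}
If $E(N,0)\ge e^{-\eps}$, then $N\ge n$, and Propositions~\ref{p:spectral} and~\ref{p:bethe} give the two lower bounds. Since $\eps\le1/6$, the integer on the right is at least $4n$, and Theorem~\ref{t:upper} gives the upper bound. The asymptotic statement follows from the first lower bound and the upper bound.
\end{proof}

\section{Explicit limits for a fixed average degree}\label{s:limits}

When the parameters are not too spread out, the function $\kappa$ gives the exact limit at integer degrees. Write $\tau(G)$ for the number of spanning trees of a graph $G$. We use the following theorem of McKay \cite{McK83}, see also \cite{Lyo05}. If $d\ge3$ and $G$ runs through connected $d$-regular graphs whose girth tends to infinity, then
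\begin{equation}\label{eq:mckay}
\tau(G)^{1/|V(G)|}\longrightarrow\frac{(d-1)^{d-1}}{(d^2-2d)^{d/2-1}}=d\,\kappa(d).
\end{equation}
Such graphs exist for every $d\ge3$ by \cite{ES63}.

\begin{thm}\label{t:limit}
Fix an integer $d\ge3$. For each $m$ let $\beta$ be a parameter vector, and assume that $\rho=\max_i\beta_i-\min_i\beta_i$ is $o(m)$. Then $E(\lfloor dn/2\rfloor,\beta)\to\kappa(d)$ as $m\to\infty$.
\end{thm}

\begin{proof}
Let $v_d$ be the maximum of $2n\,(\det M(\xi,\beta))^{1/n}$ over the designs with at most $dn/2$ support points, and let $v_\infty$ be the maximum over all designs. The efficiency in question is $v_d/v_\infty$. As $\lambda_x\le1/4$, we have $2n\,(\det M(\xi,\beta))^{1/n}\le\frac12(\det L(nw))^{1/n}$. So Proposition~\ref{p:bethe} gives $\limsup v_d\le\kappa(d)$, and \eqref{eq:amgm} gives $v_\infty\le1$. It suffices to prove that $\liminf v_d\ge\kappa(d)$ for every integer $d\ge3$. Indeed, $\kappa(d)\to1$ as $d\to\infty$ by the series in \eqref{eq:kappa}, so this also yields $v_\infty\to1$.

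Fix a connected $d$-regular simple graph $G$ on $k$ vertices. Some edge lies in at most a fraction $(k-1)/(dk/2)\le2/3$ of its spanning trees. Deleting it leaves a graph $G'$ with $\tau(G')\ge\tau(G)/3$.

Order the alternatives by their parameters. Skip the first one, and cut the next $k\lfloor n/k\rfloor$ into consecutive blocks of size $k$. Put a copy of $G'$ on each block. Join the first member of each block, and each alternative after the last block, to its predecessor. The resulting graph has at most $dn/2$ edges and at least $(\tau(G)/3)^{\lfloor n/k\rfloor}$ spanning trees. Let $\xi$ be the uniform design on its edges.

In any of these spanning trees, each gap between consecutive alternatives is crossed by at most $k$ edges. So the numbers $|\beta_i-\beta_j|$ on the edges of the tree have sum at most $k\rho$. Since $\lambda_{ij}\ge\frac14e^{-|\beta_i-\beta_j|}$ and each positive weight is at least $2/(dn)$, the matrix tree theorem gives
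\[
\det M(\xi,\beta)\ge(2dn)^{-n}\,e^{-k\rho}\,\bigl(\tau(G)/3\bigr)^{\lfloor n/k\rfloor}.
\]
Hence $\liminf v_d\ge d^{-1}(\tau(G)/3)^{1/k}$. By \eqref{eq:mckay}, the right side can be made arbitrarily close to $\kappa(d)$.
\end{proof}

\section{Discussion}\label{s:discussion}

The paths of \cite{KRS21} remain useful outside their regions of optimality. By Theorem~\ref{t:saturated}, the ranking path always needs fewer than twice as many observations as a locally optimal design, although it depends only on the order of the alternatives. For large $m$ the factor two cannot be lowered without using more pairs.

A few more pairs help considerably. In the setting of Theorem~\ref{t:limit}, average degrees $3$, $4$, $6$ and $10$ give limiting efficiencies of about $0.770$, $0.844$, $0.904$ and $0.946$. Theorem~\ref{t:main} needs no assumption on the parameters. For large $m$, the number of pairs that guarantees efficiency $0.95$ lies between $5.37\,m$ and $7.38\,m$. For efficiency $0.99$ it lies between $25.37\,m$ and $27.38\,m$, whereas \eqref{eq:generic} asks for about $50\,m$.

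The proof of Theorem~\ref{t:upper} uses only that the intensities are positive. The same is true of the guarantee in Theorem~\ref{t:saturated}, once the ranking path is replaced by the tree from Kruskal's rule. The bounds in the other direction use only one parameter at which all intensities are equal. So the worst-case value in Theorem~\ref{t:saturated} and the bounds in Theorem~\ref{t:main} also hold, for example, for the probit link.

We have not determined the term of order $m$ in Theorem~\ref{t:main}. For integers $d\ge8$, our bounds place all limit points of $\inf_\beta E(\lfloor dn/2\rfloor,\beta)$ between $e^{-1/(2d-10)}$ and $\kappa(d)\le e^{-1/(2d-2)}$.

\begin{prob}
In the Bradley--Terry model, does $\inf_\beta E(\lfloor dn/2\rfloor,\beta)$ tend to $\kappa(d)$ for every integer $d\ge3$?
\end{prob}

For $d=2$ this follows from Theorem~\ref{t:saturated}. By Theorem~\ref{t:limit}, a counterexample would need parameters whose range grows at least linearly in $m$.

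\end{document}
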